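# Minimax Regret of Private Kernelized Bandits with Distributed Biased Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of central differential privacy in kernelized bandits with distributed biased feedback. In this model of Li, Zhou and Ji, an agent maximizes a population's mean reward using reports from $N$ sampled users, and the known regret bound charges $\gamma_T T/(N\varepsilon)$ for privacy. For every Matérn kernel we prove lower and upper bounds that match up to logarithmic factors. They hold jointly in the horizon, the number of users, the privacy budget and the size of the bias, under both pure and approximate privacy. The factor $\gamma_T$ can be removed, so privacy with constant $\varepsilon$ is free in the original model. For small $\varepsilon$, however, a new term is unavoidable, because the agent's actions reveal which regions it has abandoned. With smoothness $\nu$ in dimension $d$, this term is negligible for all parameter values exactly when $\nu=d/2$ or $\nu\ge\sqrt5\,d/2$. When users are unbiased, the same effect appears at constant $\varepsilon$ and separates pure from approximate privacy by a power of $T$.

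## 1 Introduction

Kernelized bandits model the sequential optimization of an unknown smooth reward function. Li, Zhou and Ji [LZJ23] introduced a version in which each action affects a whole population, while feedback comes only from sampled users whose own reward functions are biased. With $N=\Theta(T^\alpha)$ users, their centrally private algorithm `DP-DPBE` has regret

$$\tilde O\Big(\frac{T}{\sqrt N}+\sqrt{\gamma_TT}+\frac{\gamma_T T}{N\varepsilon}\Big),\tag{1}$$

where $\gamma_T$ is the maximum information gain (their Theorem 6.3 and its proof). They conclude that privacy comes for free, and they ask for bounds that capture the true effect of user sampling. For Matérn kernels, however, $\gamma_T$ is a power of $T$, and the last term of (1) can exceed $T$.

To see what privacy might really cost, consider a retailer that tests prices on its whole market. Announcing one good price reveals little about any customer. But to keep its losses low while testing, the retailer must stop offering many bad prices, and everyone sees which ones. Privacy may therefore force it to keep testing prices that it knows to be bad. We quantify this effect. Our contributions are as follows.

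- We prove a regret lower bound for all private policies (Theorem 5.1). The hard functions have two spatial scales. Narrow peaks force a long search, and wide shallow valleys, which cannot be avoided privately, make that search expensive.
- We design *private multilevel elimination* (`PME`), which matches the lower bound up to logarithmic factors (Theorem 5.2).
- In the model of [LZJ23], we show that the privacy term of (1) can be replaced by $T/(N\varepsilon)$ plus one explicit new term, and by nothing polynomially smaller (Corollary 5.4).
- For a polylogarithmic number of unbiased users and $\nu>d/2$, we obtain three different exponents of $T$ for non-private, approximately private and purely private policies (Corollary 5.5).

## 2 Related Work

**Private bandits.** The linear case of the present model is studied in [LZJ22]. Private kernelized bandits with one user per round are treated in [PSZ25], and user-level privacy for linear contextual bandits in [HZM+23].

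The closest work in technique is that of Luu [Luu26], who finds the minimax regret of finite-armed bandits under joint privacy with one person per round. His lower bound applies fingerprinting [BUV14] to clipped pull counts, under a prior that mixes atoms with a uniform law, and uses packing for pure privacy. His algorithm separates elimination from selection and then commits. Our proofs share this outline. In his problem the arms to be explored and the arms to be fingerprinted are the same given objects. Here they live at two different resolutions that must both be optimized, each user sees many rounds, and each user carries a persistent Gaussian process bias.

**Kernelized bandits and functional data.** Lower bounds from narrow peaks go back to [Bul11, SBC17]. Elimination with maximum-variance designs is analyzed in [LS22, IT25]. Rates for estimating the mean of random curves in $L_2$ are given in [CY11], and under privacy in [XLY24, CCV24]. These results do not bound regret from below, since an optimizer need not estimate the function.

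**Private estimation.** We use the score form of fingerprinting [CWZ23]. Our algorithm draws on iterative query release [GRU12], chaining [BBNS19], outlier weighting [TCK+22, AL22], private hypothesis selection [BKSW19] and repeated sparse correction [GZ21]. Square-root rates for purely private release of bounded queries on a finite universe were obtained recently [Fit26, Zou26]. We need a Gaussian analogue, which we prove directly.

## 3 Preliminaries

**Notation.** Let $s\triangleq\nu/d$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the kernel and $d$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda\triangleq\log_2(4TN|\mathcal D|/\delta)$, where $\delta$ is omitted if it is zero.

### 3.1 Problem Setting

In each round $t\le T$ the agent chooses $x_t$ from a finite set $\mathcal D\subset[0,1]^d$. The regret is $R(T)\triangleq\sum_t(\max_{\mathcal D}f-f(x_t))$.

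**Assumption 1.** The kernel $k$ is Matérn with smoothness $\nu>0$ and $k(x,x)=1$. The function $f$ lies in the unit ball of its RKHS $\mathcal H_k$ on $\mathcal D$. We write $\phi(x)=k(x,\cdot)$.

**Assumption 2.** The reward of user $u\in[N]$ for action $x$ in round $t$ is
$$y_{u,t}(x)=f(x)+v\,g_u(x)+\eta_{u,t},$$
where $g_u\sim\mathcal{GP}(0,k)$ and $\eta_{u,t}\sim\mathcal N(0,1)$ are all independent, and $v\in[0,1]$ is known.

The main model of [LZJ23] is $v=1$. General $v$ appears in a footnote there and in the experiments.

**Assumption 3** (for the lower bound only). The set $\mathcal D$ contains the origin and meets every closed axis-parallel cube of side $T^{-1/d}/32$ in $[0,1]^d$.

### 3.2 Private Policies

A policy chooses $x_t$ using its own randomness and the rewards $y_{u,t'}(x_{t'})$ of all users in rounds $t'<t$. It is $(\varepsilon,\delta)$-DP if, for any two collections of reward tables that differ in one user, the laws $P,P'$ of $(x_1,\dots,x_T)$ satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all $E$.

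Let $R^*$ be the smallest worst-case expected regret of such a policy. Throughout,
$$1/N\le\varepsilon\le1,\qquad 0\le\delta\le\varepsilon^2/T,\qquad m\triangleq N\varepsilon,\qquad n\triangleq\min\{N,m^2\}.$$
Our lower bound thus allows every user to report after every round. Our algorithm hears from each user once, about one phase, as in [LZJ23].

## 4 Algorithm Design

### 4.1 New Challenges and Main Ideas

**(i) When should elimination stop?** Eliminating actions publishes a set, whereas selecting an action publishes one point. The second task can be done privately at much higher accuracy. We therefore eliminate for about $H$ rounds, then select one action and commit to it.

**(ii) How should the function be published?** Adding noise to all design points at once ignores the fact that both $f$ and the biases are small at fine scales. We split $f$ into increments between resolutions and publish each with its own noise level. A coarse increment has few dimensions. A fine increment has small norm, so a few corrections describe it.

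### 4.2 Private Multilevel Elimination (`PME`)

Put $a_j=2^{-j}$ and $\Gamma_j=\lceil C_02^{j/s}\rceil$, with $C_0$ from Lemma A.1. Put $H_l=\Gamma_l\max\{1,4^l/n\}$. Given $H\in[1,T]$, let $L\ge1$ be the first index with $H_L\ge H$. A *group* consists of $\lfloor N/L^2\rfloor$ fresh users.

**Algorithm 1** (`PME`). Set $\mathcal D_1=\mathcal D$. For phases $l=1,\dots,L$, stopping if round $T$ is reached:

1. **Action selection.** For each level $j\le l$, build a design $Z_j\subset\mathcal D_l$ from scratch. Using GP noise parameter $4a_j^2$, add the action of largest posterior variance until all posterior variances on $\mathcal D_l$ are at most $4a_j^2$. Play each point of $Z_j$ for a batch of $\lceil H_l/\Gamma_j\rceil$ rounds. Let $f_j$ denote the posterior mean that the exact values of $f$ on $Z_j$ would give. Set $Z_0=\emptyset$ and $f_0=0$.
2. **Elimination, if $l<L$.** For each $j\le l$, one group reports its batch averages on $Z_j$ and $Z_{j-1}$, from which $f_j-f_{j-1}$ is estimated privately (Lemma C.2). Let $\hat f$ be the sum of these estimates, and set
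$$\mathcal D_{l+1}=\{x\in\mathcal D_l:\hat f(x)\ge\max\nolimits_{\mathcal D_l}\hat f-2e_l\},$$
where $e_l$ is the error bound in Eq. (11).
3. **Commitment, if $l=L$.** One group reports its batch averages on $Z_L$. Privately select a near-maximizer of $f_L$ on $\mathcal D_L$ (Lemma C.1) and play it until round $T$.

Appendix D specifies the inputs to the two lemmas.

## 5 Main Results

Let $\bar v=v$ if $\delta>0$ and $\bar v=1$ if $\delta=0$. With $m/0=\infty$, define
$$M(H)\triangleq\min\big\{H,\ (nH)^{\frac1{2s+1}}\big\},\qquad K(H)\triangleq\min\big\{m/\bar v,\ (m^2H)^{\frac1{2s+3}}\big\}.$$
Informally, in $H$ rounds the agent can search $M(H)$ cells for a single peak, but it can publicly classify only $K(H)$ cells as good or bad. The rate is

$$\mathcal R\triangleq1+\frac{vT}{\sqrt n}+\min_{1\le H\le T}\Big\{H\,K(H)^{-s-1/2}+T\,M(H)^{-s}\Big\}.\tag2$$

**Theorem 5.1 (Lower bound).** Under Assumptions 1–3, $R^*\gtrsim\mathcal R$.

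**Theorem 5.2 (Upper bound).** There is a constant $c$ such that, under Assumptions 1 and 2 and $m\ge\Lambda^c$, `PME` with the minimizing $H$ is $(\varepsilon,\delta)$-DP and has $\mathbb E[R(T)]=\tilde O(\mathcal R)$.

The proofs are in Appendices B and D. If $v=1$, the bound $R^*=\tilde O(\mathcal R)$ also holds for $m<\Lambda^c$, because $\mathcal R\ge T/m$.

**Remark 5.3 (Baseline).** Dropping the term with $K(H)$ from (2) leaves
$$\mathcal R_0\triangleq1+vT/\sqrt n+TM(T)^{-s}.$$
For $n\ge\Lambda^c$, this is the non-private minimax regret with $n$ users, up to logarithms. To see this, use sample means in `PME`, and use only the non-private bound of Lemma B.1 in Steps 1 and 2 of Appendix B. Privacy therefore has two costs: it reduces $N$ users to $n$, and it adds the term with $K(H)$.

The next two corollaries are proved in Appendix E.

**Corollary 5.4 (The original model).** Let $v=1$. Under both pure and approximate privacy,
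$$R^*=\tilde\Theta\Big(1+T^{1-s}+\frac T{\sqrt N}+\frac T{N\varepsilon}+\Pi\Big),\qquad
\Pi\triangleq\begin{cases}\big(T\,m^{-s(s+1/2)}\big)^{\frac1{s+1}},&s\le\frac12,\\[4pt]\big(T^{2s+5}\,m^{-2s(2s+1)}\big)^{\frac1{4s^2+8s+5}},&s>\frac12.\end{cases}$$
Moreover:

1. If $\varepsilon$ is constant, then $R^*=\tilde\Theta(1+T^{1-s}+T/\sqrt N)$.
2. If $s=1/2$ or $s\ge\sqrt5/2$, then $\Pi\lesssim\mathcal R_0$ for all $T,N,\varepsilon$.
3. For every other $s$, there are $N$ and $1/\varepsilon$ polynomial in $T$ for which $\Pi/\mathcal R_0$ grows as a positive power of $T$.

**Corollary 5.5 (Few unbiased users).** Let $v=0$ and let $\varepsilon$ be constant. Let $N\ge\Lambda^c/\varepsilon$ be polylogarithmic in $T$, and let $\Lambda=O(\log T)$. Then the minimax regret is $\tilde\Theta(T^\rho)$, with $\rho$ as follows.

| | $s\le1/2$ | $s>1/2$ |
|---|---|---|
| No privacy | $\frac{s+1}{2s+1}$ | $\frac{s+1}{2s+1}$ |
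| $\delta>0$ | $\frac{s+1}{2s+1}$ | $\frac{4s^2+12s+5}{8s^2+18s+5}$ |
| $\delta=0$ | $\frac{2s+1}{3s+1}$ | $\frac{2s+1}{3s+1}$ |

## 6 Comparison with the State of the Art

Take $v=1$ and $N=T^\alpha$. With the Matérn bound $\gamma_T=\tilde O(T^{1/(2s+1)})$ used in [LZJ23], the privacy term of (1) is dominated by its first term only if $\varepsilon T^{\alpha/2}\ge T^{1/(2s+1)}$. For $\nu\le d/2$ this fails for every $\alpha<1$. Corollary 5.4 shows that constant privacy is nevertheless free for all $\nu$ and $\alpha$, even with $\delta=0$. It also shows that one cannot simply delete $\gamma_T$ from (1) and add the non-private term $T^{1-s}$.

The table illustrates both points for $\nu=1/2$, $d=2$ and $N=\sqrt T$, ignoring logarithms.

| | Bound (1) | Baseline $\mathcal R_0$ | Minimax regret |
|---|---|---|---|
| $\varepsilon=1$ | $T^{7/6}$ | $T^{3/4}$ | $T^{3/4}$ |
| $\varepsilon=T^{-1/4}$ | $T^{17/12}$ | $T^{3/4}$ | $T^{61/80}$ |

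These improvements concern regret only. We have not optimized communication or computation, and our purely private subroutine takes exponential time.

## 7 Conclusion

We have determined, up to logarithms, the minimax regret of centrally private Matérn bandits with distributed biased feedback. Beyond a loss in the effective number of users, privacy costs exactly the regret of exploring regions that the agent may not be seen to abandon.

**Future work.** Theorem 5.1 also applies to the local and shuffle models, by post-processing, but we do not claim that it is tight there. An efficient algorithm for $\delta=0$ also remains to be found.

## References

- [AL22] H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT 2022.
- [BBNS19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.
- [BKSW19] M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS 2019.
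- [Bul11] A. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [CCV24] T. Cai, A. Chakraborty, L. Vuursteen. Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992.
- [CWZ23] T. Cai, Y. Wang, L. Zhang. Score attack: A lower bound technique for optimal differentially private learning. Preprint, 2023.
- [CY11] T. Cai, M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. Ann. Statist., 2011.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [Fit26] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
- [Grü60] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math., 1960.
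- [GRU12] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.
- [GZ21] A. Ganesh, J. Zhao. Privately answering counting queries with generalized Gaussian mechanisms. FORC 2021.
- [HZM+23] R. Huang et al. Federated linear contextual bandits with user-level differential privacy. arXiv:2306.05275.
- [IT25] S. Iwazaki, S. Takeno. Improved regret analysis in Gaussian process bandits. arXiv:2502.06363.
- [LS22] Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. AISTATS 2022.
- [Luu26] C. Q. Luu. The price of joint differential privacy in bandits. arXiv:2612.44592.
- [LZJ22] F. Li, X. Zhou, B. Ji. Differentially private linear bandits with partial distributed feedback. arXiv:2207.05827.
- [LZJ23] F. Li, X. Zhou, B. Ji. (Private) kernelized bandits with distributed biased feedback. SIGMETRICS 2023. arXiv:2301.12061.
- [Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
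- [PSZ25] N. Pavlovic, S. Salgia, Q. Zhao. Differential privacy in kernelized contextual bandits via random projections. arXiv:2507.13639.
- [SBC17] J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT 2017.
- [TCK+22] E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: Practical differentially private aggregation. ICML 2022.
- [Wen05] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.
- [XLY24] G. Xue, Z. Lin, Y. Yu. Optimal estimation in private distributed functional data analysis. arXiv:2412.06582.
- [Zou26] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721.

## Appendix A. Matérn Kernels: Useful Results

On $\mathbb R^d$, the Matérn RKHS is the Sobolev space $W_2^{\nu+d/2}$ with an equivalent norm. The RKHS norm of a function on $\mathcal D$ is the least norm of an extension [Wen05, Chapter 10].

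**Lemma A.1 (Widths).** There is $C_0\ge1$ such that, for every $j$, some subspace of $\mathcal H_k$ of dimension at most $\Gamma_j$ is within distance $a_j$ of every $\phi(x)$.

*Proof.* Multiply $F\in W_2^{\nu+d/2}(\mathbb R^d)$ by a fixed smooth cutoff that equals 1 on $[0,1]^d$ and is supported in $(-1,2)^d$. The Fourier coefficients of the product on $[-1,2]^d$ satisfy
$$\sum_{z\in\mathbb Z^d}(1+|z|)^{2\nu+d}|c_z|^2\lesssim\|F\|^2.$$
If $c_z=0$ for $|z|\le\ell$, Cauchy–Schwarz gives $|F(x)|\lesssim\ell^{-\nu}\|F\|$ on $[0,1]^d$. By duality, $k(x,\cdot)$ is within $O(\ell^{-\nu})$ of the span of the representers of these $O(\ell^d)$ functionals. Take $\ell\asymp2^{j/\nu}$ and restrict to $\mathcal D$. ∎

**Lemma A.2 (Designs).** The design $Z_j$ has $O(j\Gamma_j)$ points. For $x\in\mathcal D_l$, let $w_j(x)$ be the vector of posterior-mean weights, and put $\phi_j(x)=\sum_{z\in Z_j}w_j(x)_z\phi(z)$, so that $f_j(x)=\langle f,\phi_j(x)\rangle_k$. Then $\|w_j(x)\|_2\le1$ and $\|\phi(x)-\phi_j(x)\|_k\le2a_j$.

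*Proof.* Let $\lambda=4a_j^2$ and $V=\lambda I+\sum_z\phi(z)\phi(z)^\top$. The posterior variance is $\lambda\phi(x)^\top V^{-1}\phi(x)$, so each added point at least doubles $\det V$. After $p$ points, apply Fischer's determinant inequality to the subspace of Lemma A.1 and its orthogonal complement:
$$p\ln2\le\ln\det(V/\lambda)\le\Gamma_j\ln\Big(1+\frac p{\lambda\Gamma_j}\Big)+\frac{pa_j^2}{\lambda}.$$
The last term is $p/4$, so $p=O(j\Gamma_j)$.

At termination, $w_j(x)_z=\phi(z)^\top V^{-1}\phi(x)$ and $\phi(x)-\phi_j(x)=\lambda V^{-1}\phi(x)$. Hence
$$\|w_j(x)\|_2^2+\lambda^{-1}\|\phi(x)-\phi_j(x)\|_k^2=\phi(x)^\top V^{-1}\phi(x)\le1.\qquad∎$$

**Lemma A.3 (Two scales of bumps).** There is $c_0\in(0,1]$ such that the following holds under Assumption 3. Let $K\le M\le2^{d+2}T$ be powers of $2^d$.

(a) There are $\psi_1,\dots,\psi_K:\mathcal D\to[0,1]$ with disjoint supports, vanishing at the origin, such that
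$$\Big\|\sum_i\theta_i\psi_i\Big\|_k\le\|\theta\|_2/a\quad\text{for all }\theta,\qquad a=c_0K^{-s}.\tag3$$

(b) For each $i$ there are $M/K$ functions $\varphi_{ij}:\mathcal D\to[0,1]$ with disjoint supports inside $\{\psi_i=1\}$, with $\max\varphi_{ij}=1$ and $\|\varphi_{ij}\|_k\le M^s/c_0$.

*Proof.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ supported in $(0,1)^d$ and equal to 1 on $[1/4,3/4]^d$. Let $F$ be a combination, with coefficients $\theta$, of copies of $\psi$ rescaled to disjoint cubes of side $\ell\le1$. For integers $r\ge0$, disjointness gives $\|F\|_{W_2^r}^2\lesssim\ell^{d-2r}\|\theta\|_2^2$. Hölder's inequality on the Fourier side extends this to $r=\nu+d/2$. Thus $\|F\|_k\lesssim\ell^{-\nu}\|\theta\|_2$.

For (a), cut $[0,1]^d$ into $K$ equal cubes. For (b), cut the central half-size cube of each into $M/K$ cubes of side $M^{-1/d}/2$. Each $\varphi_{ij}$ equals 1 on a cube of side $M^{-1/d}/4\ge T^{-1/d}/32$, which meets $\mathcal D$. ∎

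Finally, $HM(H)^{-s}$ is the larger of $H^{1-s}$ and an increasing function of $H$. Therefore
$$HM(H)^{-s}\le1+TM(T)^{-s}\qquad(1\le H\le T).\tag4$$

## Appendix B. Proof of Theorem 5.1

Fix an $(\varepsilon,\delta)$-DP policy with worst-case expected regret $R$. We first bound how quickly its visits can respond to a change in $f$.

**Lemma B.1.** Let $\psi_1,\dots,\psi_K:\mathcal D\to[0,1]$ have disjoint supports, with $K\le T$. Fix $q\ge0$ and a function $F$. Put $A_i=\mathbf 1\{\sum_{t\le T}\psi_i(x_t)^2>q\}$, and let $\pi_i(\theta)$ be the mean of $A_i$ when $f=F+\sum_i\theta_i\psi_i$. Let $I=q$. If $v>0$ and (3) holds, one may instead take $I=(va)^{-2}$. Then for all $\theta$ and $J\subset[K]$,
$$\Big|\sum_{i\in J}\partial_i\pi_i(\theta)\Big|\le4m\sqrt{KI}.$$
If $K=1$, then $|\pi_1'|\le\sqrt{NI}$ even without privacy, and hence $|\pi_1'|\le4\sqrt{nI}$.

*Proof.* **Scores.** We construct variables $S_{u,i}$ with
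$$\partial_i\pi_i=\sum_u\mathbb E[A_iS_{u,i}],\qquad\mathbb ES_{u,i}^2\le I.\tag5$$

Suppose $I=q$. Condition on the biases and the policy's randomness, and differentiate the Gaussian likelihood of the observed rewards. This gives $\partial_i\pi_i=\sum_{u,t}\mathbb E[A_i\psi_i(x_t)\eta_{u,t}]$. On the event $\sum_{t'\le t}\psi_i(x_{t'})^2>q$ we have $A_i=1$. This event and $x_t$ are jointly independent of $\eta_{u,t}$, so the event contributes zero. Hence (5) holds for the martingale sums
$$S_{u,i}=\sum_t\psi_i(x_t)\,\eta_{u,t}\,\mathbf 1\Big\{\sum_{t'\le t}\psi_i(x_{t'})^2\le q\Big\}.$$

Suppose $I=(va)^{-2}$. The dual form of (3) is $a^2\sum_i\langle w,\psi_i\rangle_k^2\le\|w\|_k^2$ for all $w\in\mathcal H_k$. It says that $k-a^2\sum_i\psi_i\otimes\psi_i$ is positive semidefinite. We may thus write $g_u=a\sum_i\xi_{u,i}\psi_i+g_u'$, with independent standard normals $\xi_{u,i}$ independent of $g_u'$. The rewards depend on $\theta_i$ and $\xi_{u,i}$ only through $\theta_i+va\xi_{u,i}$, so (5) holds with $S_{u,i}=\xi_{u,i}/(va)$.

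In both cases the scores of different users are uncorrelated, which gives $|\pi_1'|\le\sqrt{NI}$.

**Privacy.** Fix $u$, and let $\omega$ collect that user's random variables. View $\Phi=\sum_{i\in J}A_iS_{u,i}$ as a function of the action sequence and $\omega$. Let $P$ be their joint law. Let $Q$ be their joint law when the policy is run with an independent copy of user $u$ instead.

Under $Q$ the actions are independent of $\omega$. Given the actions, the $S_{u,i}$ are independent centered Gaussians; for $I=q$ this uses the disjoint supports. So $\mathbb E_Q\Phi=0$ and $\mathbb E_Q\Phi^2\le KI$. By (5), $\mathbb E_P\Phi^2\le K^2I$.

Apply privacy conditionally on all reward tables, including the copy. It follows that the measures $(P-e^\varepsilon Q)_+\le P$ and $(Q-e^\varepsilon P)_+\le Q$ have mass at most $\delta$. Also,
$$|P-Q|\le(e^\varepsilon-1)Q+(P-e^\varepsilon Q)_++(Q-e^\varepsilon P)_+.$$
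By Cauchy–Schwarz and $\delta K\le\varepsilon^2$,
$$|\mathbb E_P\Phi|\le2\varepsilon\sqrt{KI}+2K\sqrt{\delta I}\le4\varepsilon\sqrt{KI}.$$
Sum over $u$. ∎

*Proof of Theorem 5.1.*

**Step 1: one wide bump.** Take $\psi=\psi_1$ from Lemma A.3 with $K=1$, so that $a=c_0$. The expected first-round regrets under $f=\pm a\psi$ add up to $a$. Hence $R\gtrsim1$.

If $v>0$, put $\Delta=va/(16\sqrt n)$ and apply Lemma B.1 with $F=0$, $q=T/2$ and $I=(va)^{-2}$. It gives $\pi_1(\Delta)-\pi_1(-\Delta)\le1/2$. Under $\Delta\psi$, the event $A_1=0$ forces regret at least $\Delta T/4$, because $1-\psi\ge(1-\psi^2)/2$. Under $-\Delta\psi$, the event $A_1=1$ forces regret at least $\Delta T/2$. Thus $2R\ge\Delta T/8$, and
$$R\gtrsim1+vT/\sqrt n.\tag6$$

**Step 2: narrow peaks force a search.** Fix $H\in[1,T]$. Let $M$ be the least power of $2^d$ with $M\ge4M(H)$, and put
$$r=\Big\lceil\frac H{2M(H)}\Big\rceil-1,\qquad H'=M(r+1),\qquad\Delta=\frac{c_0M^{-s}}{64}.$$
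Then $2H\le H'\le2^{d+2}H$ and $r\le T/2$. If $M(H)=H$, then $r=0$. Otherwise $nr\le nH/M(H)=M(H)^{2s}$. In both cases $4\Delta\sqrt{nr}\le1/16$.

For a power $K\le M$ of $2^d$, put $h=c_0K^{-s-1/2}/32$, and define
$$f_\theta=-\sum_i\theta_i\psi_i,\qquad\theta\in[0,h]^K.$$
Both $f_\theta$ and $f_\theta+\Delta\varphi_{ij}$ lie in the unit ball.

Suppose that $R\le T\Delta/64$, and let $\theta_i=0$. The function $f_\theta+\Delta\varphi_{ij}$ has maximum $\Delta$ and is bounded above by $\Delta\varphi_{ij}$. Under it, the event $\sum_t\varphi_{ij}(x_t)^2\le r$ forces regret at least $\Delta T/4$, so it has probability at most $1/16$. By Lemma B.1, applied to the single function $\varphi_{ij}$ with $I=r$, this event has probability at most $1/8$ under $f_\theta$. Therefore
$$\theta_i=0\ \Longrightarrow\ \mathbb P_{f_\theta}\big(\operatorname{supp}\varphi_{ij}\text{ is visited at least }r+1\text{ times}\big)\ge\tfrac78\quad\text{for all }j.\tag7$$

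For $H=T$ and $\theta=0$, this would require $7H'/8>T$ rounds in expectation. So the supposition fails for $H=T$, and
$$R\gtrsim TM(T)^{-s}.\tag8$$

**Step 3: the search cannot avoid the valleys.** We claim that, for every $H\in[1,T]$,
$$R\gtrsim\min\big\{TM(H)^{-s},\ HK(H)^{-s-1/2}\big\}.\tag9$$
Let $K$ be the least power of $2^d$ with $K\ge2^{d+7}K(H)$. If $K>M(H)$, then $HK(H)^{-s-1/2}\lesssim HM(H)^{-s}\lesssim R$ by (4), (6) and (8). If $R>T\Delta/64$, the claim is also clear. So assume that $K\le M(H)\le T$ and that (7) holds.

Define $A_i$ with $q=H'/(2K)$, and let $\pi_i(\theta)$ now denote its mean under $f_\theta$. If $\theta_i=0$, then by (7) and Markov's inequality, with probability at least $3/4$ more than half of the $M/K$ supports in cell $i$ receive at least $r+1$ visits. Since $\psi_i=1$ there, $\pi_i(\theta)\ge3/4$.

We choose a product prior on $\theta$ with $\mathbb P(\theta_i=h)=1/2$. Write $\bar\pi_i(y)$ for the average of $\pi_i$ over the other coordinates, with $\theta_i=y$. We will show that
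$$G\triangleq\frac1K\sum_i\big(\bar\pi_i(0)-\bar\pi_i(h)\big)\le\frac14.\tag{10}$$

*Case 1: $\delta=0$ and $K(H)=m$.* Take $\theta$ uniform on $\{0,h\}^K$ and put $\sigma_i=1-2\theta_i/h$. By group privacy over all $N$ users, the joint law of $\theta$ and the actions is at most $e^m$ times the product of the prior and the action law under $f=0$. Jensen's inequality gives
$$\exp\Big(\tfrac18\,\mathbb E\sum_i\sigma_iA_i\Big)\le\mathbb E\exp\Big(\tfrac18\sum_i\sigma_iA_i\Big)\le e^{m+K/128}.$$
Since $m\le K/128$ and $\mathbb E\sum_i\sigma_iA_i=KG/2$, we obtain (10).

*Case 2: otherwise.* Let each $\theta_i$ equal $h$ with probability $1/2$ and be uniform on $[0,h]$ otherwise. Let $J$ be the set of uniform coordinates. Integrating each derivative gives $\mathbb E\sum_{i\in J}\partial_i\pi_i=-KG/(2h)$. Lemma B.1 then gives $G\le8hm\sqrt{I/K}$.

- If $K(H)=(m^2H)^{1/(2s+3)}$, then $K^{2s+3}\ge m^2H'$. With $I=q$ we get $G\le\frac14K^{-s-3/2}m\sqrt{H'}\le\frac14$.
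- If $K(H)=m/v$, use $I=(va)^{-2}$ and $h=a/(32\sqrt K)$. We get $G\le m/(4vK)\le\frac14$.

This proves (10), and so $\sum_i\bar\pi_i(h)\ge K/2$. The maximum of $f_\theta$ is 0, attained at the origin. Hence the regret under $f_\theta$ is at least $hq\sum_i\mathbf 1\{\theta_i=h\}A_i$. Averaging over the prior,
$$R\ge hqK/4=hH'/8\gtrsim HK(H)^{-s-1/2},$$
which proves (9).

**Step 4: choice of $H$.** Both terms in (9) are continuous in $H$, and at $H=1$ the first is at least the second. If they are equal at some $H$, use (9) there. Otherwise the first is the larger at $H=T$, and we use (8). In either case, the minimum in (2) is $O(R)$. Together with (6), this proves the theorem. ∎

## Appendix C. Private Subroutines

In this appendix, $N,m,n$ refer to the users given to the subroutine, and $m$ exceeds a sufficiently large power of $\Lambda$. "With high probability" means with probability at least $1-\zeta$, for any prescribed $\zeta$ with $\ln(1/\zeta)=O(\Lambda)$.

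We use two facts from [DR14, Chapter 3]. Their privacy statements hold for each pair of neighboring inputs on which the sensitivity bound holds.

- For scores of sensitivity $\sigma$ on a finite set $\mathcal C$, the exponential mechanism is $(\varepsilon_0,0)$-DP. With probability $1-\zeta$, it returns a score within $2\sigma\ln(|\mathcal C|/\zeta)/\varepsilon_0$ of the best.
- An adaptive sequence of $j$ such steps is $\big(\sqrt{2j\ln(1/\delta)}\,\varepsilon_0+j\varepsilon_0(e^{\varepsilon_0}-1),\,\delta\big)$-DP.

**Lemma C.1 (Selection).** Let $Y_1,\dots,Y_N$ be i.i.d. Gaussian vectors with mean $\theta$. Let $\mathcal W$ be a finite set such that each $\langle w,Y_u\rangle$, $w\in\mathcal W$, has standard deviation at most $\tau$. Let $\mathcal C$ be a finite set of candidates, each a finite list of assertions "$\langle w,\theta\rangle\le y$" with $w\in\mathcal W$. Suppose that
$$\beta\triangleq\frac{2\ln(2|\mathcal C|/\zeta)}m+\sqrt{\frac{2\ln(4|\mathcal W|/\zeta)}N}\le\frac14.$$
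Then there is an $(\varepsilon,0)$-DP choice of a candidate with the following property. If some candidate makes only true assertions, then with probability $1-\zeta$ every assertion of the chosen one holds with $y+3\beta\tau$ in place of $y$.

*Proof.* The loss of a candidate is the maximum, over its assertions, of the fraction of users with $\langle w,Y_u\rangle>y$. It has sensitivity $1/N$, and we apply the exponential mechanism.

By the Dvoretzky–Kiefer–Wolfowitz inequality [Mas90], with probability $1-\zeta/2$ all these fractions are within $\sqrt{\ln(4|\mathcal W|/\zeta)/(2N)}$ of their means. The mean is at most $1/2$ for a true assertion. So every chosen assertion has $\mathbb P(\langle w,Y_u\rangle>y)\le1/2+\beta$. For $\beta\le1/4$, the standard normal quantile at $1/2+\beta$ is at most $3\beta$. ∎

**Lemma C.2 (Release).** Let $Y_1,\dots,Y_N$ be i.i.d. $\mathcal N(\theta,\Sigma)$ in $\mathbb R^p$, with $\Sigma\preceq I$, $\|\theta\|_2\le b$ and $\ln(p+b)=O(\Lambda)$. Let $\mathcal Q$ consist of at most $|\mathcal D|$ vectors of norm at most 1, and put $\|z\|_{\mathcal Q}=\max_{q\in\mathcal Q}|\langle q,z\rangle|$. There are a constant $c_1$ and an $(\varepsilon,\delta)$-DP estimator such that, with high probability,
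$$\|\hat\theta-\theta\|_{\mathcal Q}=\tilde O\Big(\frac1{\sqrt n}+\min\Big\{\frac{\sqrt p}m,\sqrt{\frac bm}\Big\}+\mathbf 1\Big\{\delta=0,\ p>\frac m{\Lambda^{c_1}}\Big\}\frac b{\sqrt m}\Big).$$

*Proof.* We may assume that $p,b>0$ and that $\mathcal Q$ is a nonempty set of nonzero vectors. Let $\kappa=\min\{p,\lceil bm\rceil\}$. If $\delta=0$, also cap $\kappa$ at $\lfloor m/\Lambda^{c_1}\rfloor$. For a large constant $c_2$, put
$$\Delta=\Lambda^{c_2}\Big(\frac1{\sqrt N}+\frac{\sqrt\kappa}m+\mathbf 1\{\kappa<p\}\frac b{\sqrt\kappa}\Big).$$
This is within the claimed bound, so it suffices to achieve error $\tilde O(\Delta)$.

**1) Approximate privacy.** Choose $r=O(\sqrt\Lambda)$ so that, with high probability, $\|Y_u-\theta\|_{\mathcal Q}\le r$ for all $u$. Let $N_u$ count the users $u'$, including $u$, with $\|Y_u-Y_{u'}\|_{\mathcal Q}\le2r$. Give $Y_u$ the weight $(3N_u/N-2)_+$. Let $W$ be the total weight and $\bar Y$ the weighted mean, taken to be 0 if $W=0$.

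Consider arbitrary neighboring inputs. The weights of unchanged users move by at most $3/N$. So $W$ moves by at most 4, and the weighted empirical measure moves by at most 5 in $\ell_1$. Any two points of positive weight, from either input, each have more than $2N/3$ close users. They therefore share an unchanged close user and are within $4r$ of each other. Consequently, if $W\ge N/2$ on both inputs, then $\bar Y$ moves by at most $40r/N$ in $\|\cdot\|_{\mathcal Q}$.

The estimator outputs 0 unless $W+\mathrm{Lap}(8/\varepsilon)\ge3N/4$. Otherwise it starts from $\hat\theta=0$ and performs at most $\kappa'=O(\kappa\Lambda)$ steps. In each step, the exponential mechanism with $\varepsilon_0=\varepsilon/(C\sqrt{\kappa'\Lambda})$ chooses either a vector $q\in\pm\mathcal Q$, with score $\langle q,\bar Y-\hat\theta\rangle$, or "stop", with score $3\Delta$. A chosen $q$ is used to update $\hat\theta$ as described below.

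If $W<N/2$ on one of two neighboring inputs, both runs output 0 except with probability $\delta$, since $m$ is a large power of $\Lambda$. Otherwise the test is $(\varepsilon/2,0)$-DP and, for large $C$, the steps are together $(\varepsilon/2,\delta)$-DP. This proves privacy.

With high probability, all weights are 1, the test passes, $\|\bar Y-\theta\|_{\mathcal Q}\le\Delta$, and every choice is within $\Delta$ of the best score. Then "stop" implies $\|\hat\theta-\theta\|_{\mathcal Q}\le5\Delta$, while any chosen $q$ satisfies $\langle q,\theta-\hat\theta\rangle\ge\Delta$. It remains to bound the number of updates.

- If $\kappa<p$, add $\Delta q$ to $\hat\theta$. This lowers $\|\hat\theta-\theta\|_2^2$ by at least $\Delta^2$, so there are at most $b^2/\Delta^2\le\kappa$ updates.
- If $\kappa=p$, keep $\hat\theta$ at the centroid of a convex body, initially the ball of radius $b+\Delta$. An update intersects the body with $\{z:\langle q,z-\hat\theta\rangle\ge0\}$. This retains the ball of radius $\Delta$ about $\theta$. A cut through the centroid retains at most a fraction $1-1/e$ of the volume [Grü60]. So there are at most $3p\ln(1+b/\Delta)=O(\kappa\Lambda)$ updates.

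**2) Pure privacy.** For $S\subset\mathcal Q$, let $P_S$ be the orthogonal projection onto its span, and define
$$\|z\|_{(j)}=\max_{|S|\le j}\|P_Sz\|_2.$$
Note that $\|z\|_{\mathcal Q}\le\|z\|_{(1)}$. Let $\mathcal W_j$ be the union of $\frac12$-nets of the unit spheres of these spans. Then $\ln|\mathcal W_j|=O(j\Lambda)$, and $\max_{w\in\mathcal W_j}\langle w,z\rangle$ lies between $\frac12\|z\|_{(j)}$ and $\|z\|_{(j)}$.

Suppose that a finite set $\mathcal C\subset\mathbb R^p$ contains a point within $\rho$ of $\theta$ in $\|\cdot\|_{(j)}$. Let each $c\in\mathcal C$ assert $\langle w,\theta\rangle\le\langle w,c\rangle+\rho$ for all $w\in\mathcal W_j$. Lemma C.1 then returns $\hat c$ with
$$\|\hat c-\theta\|_{(j)}\le2\rho+6\beta.\tag{$*$}$$

Put $\kappa_0=\kappa$ and $\kappa_{i+1}=\lceil\kappa_i^2/(4\kappa)\rceil$. Either $\kappa_{i+1}=1$ or $\kappa_{i+1}/(2\kappa)\le(\kappa_i/(2\kappa))^2$. So the sequence reaches 1 at some index $i_*\le\log_2\log_2(2\kappa)+2$. With $\Delta_i=10^{i+1}\Delta$, we construct estimates satisfying
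$$\|\theta-\hat\theta_i\|_{(\kappa_i)}\le\Delta_i\sqrt{\kappa_i}.$$
Since $10^{i_*}$ is polylogarithmic in $\kappa$, the last estimate has error $\tilde O(\Delta)$.

Each stage applies $(*)$ at most once, to its own $\lfloor N/(i_*+1)\rfloor$ users, so the estimator is $(\varepsilon,0)$-DP. In every stage $\ln|\mathcal C|$ and $\ln|\mathcal W|$ will be $O(\kappa\Lambda)$. The cap on $\kappa$ therefore ensures $\beta\le1/4$ when $c_1$ is large.

*Start.* If $\kappa<p$, take $\hat\theta_0=0$, which works because $b\le\Delta\sqrt\kappa$. If $\kappa=p$, apply $(*)$ with $j=p$ and $\rho=\Delta$ to a Euclidean $\Delta$-net of the ball of radius $b$. Here $\beta=\tilde O(p/m+\sqrt{p/N})\le\Delta\sqrt p$, as required.

*Induction.* Let $z=\theta-\hat\theta_i$, and let $S^*$ maximize $\|P_Sz\|_2^2-2\Delta_i^2|S|$ over $|S|\le\kappa_i$. Comparing with $S=\emptyset$ and using the induction hypothesis gives $|S^*|\le\lfloor\kappa_i/2\rfloor$. If $|S|\le\kappa_{i+1}\le\lceil\kappa_i/4\rceil$, then $|S\cup S^*|\le\kappa_i$. By the maximality of $S^*$,
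$$\|P_S(z-P_{S^*}z)\|_2^2\le\|P_{S\cup S^*}z\|_2^2-\|P_{S^*}z\|_2^2\le2\Delta_i^2\kappa_{i+1}.$$

In each span of at most $\kappa_i$ vectors of $\mathcal Q$, take a $\Delta_i/2$-net of the ball of radius $\Delta_i\sqrt{\kappa_i}$. Let $\mathcal C$ be the union of these nets, translated by $\hat\theta_i$. Then $\ln|\mathcal C|=O(\kappa_i\Lambda)$. The candidate nearest to $\hat\theta_i+P_{S^*}z$ shows that $(*)$ applies with $j=\kappa_{i+1}$ and $\rho=2\Delta_i\sqrt{\kappa_{i+1}}$. Since $\kappa_i\le2\sqrt{\kappa\kappa_{i+1}}$,
$$\beta=\tilde O\Big(\frac{\kappa_i}m+\sqrt{\frac{\kappa_{i+1}}N}\Big)\le\Delta\sqrt{\kappa_{i+1}}.$$
So the output $\hat\theta_{i+1}$ has error at most $10\Delta_i\sqrt{\kappa_{i+1}}$ in $\|\cdot\|_{(\kappa_{i+1})}$. ∎

## Appendix D. Proof of Theorem 5.2

**1) Privacy.** At most $L^2$ groups are used, and each user enters one private subroutine. Everything before that call is independent of the user's table, and everything after it is post-processing. So `PME` is $(\varepsilon,\delta)$-DP.

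Since $L=O(\Lambda)$, passing to a group changes $N,m,n$ only by powers of $\Lambda$. Take $\zeta=1/(TL^2)$. Failures then add at most 2 to the expected regret, and we assume below that none occurs.

The inverse of $H\mapsto M(H)$ is $\Gamma\mapsto\Gamma\max\{1,\Gamma^{2s}/n\}$. The definitions therefore give
$$a_l\asymp\Gamma_l^{-s}\asymp M(H_l)^{-s},\qquad H_{l+1}\lesssim H_l,\qquad\sqrt{\Gamma_l/H_l}\le a_l\sqrt n.$$

**2) Error at one level.** Fix $j\le l<L$. Let $\mathbf z$ list the points of $Z_j$ and then those of $Z_{j-1}$. It has length $p=\tilde O(\Gamma_j)$ and kernel matrix $\mathbf K$. A user's vector of batch averages is Gaussian, with mean $f(\mathbf z)$ and covariance at most $v^2\mathbf K+(\Gamma_j/H_l)\mathbf I$. Define
$$\tau=va_j+\sqrt{\Gamma_j/H_l},\qquad\mathbf B=(\tau/a_j)^2\mathbf K+\tau^2\mathbf I.$$
Multiply each report by $\mathbf B^{-1/2}$. The covariance becomes at most $\mathbf I$. The mean $\theta=\mathbf B^{-1/2}f(\mathbf z)$ has norm at most $b=a_j/\tau=O(\sqrt T)$, because for every vector $c$,
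$$(c^\top f(\mathbf z))^2\le c^\top\mathbf Kc\le b^2c^\top\mathbf Bc.$$

For $x\in\mathcal D_l$, put $\omega(x)=(w_j(x),-w_{j-1}(x))$. Lemma A.2, which holds trivially at level 0, gives $\omega^\top\mathbf K\omega\le36a_j^2$ and $\|\omega\|_2^2\le2$. Hence $q(x)=\mathbf B^{1/2}\omega(x)/(7\tau)$ has norm at most 1, and
$$f_j(x)-f_{j-1}(x)=7\tau\langle q(x),\theta\rangle.$$
Lemma C.2 with $\mathcal Q=\{q(x)\}$ estimates this increment, uniformly on $\mathcal D_l$, with error
$$\tilde O\Big(\frac\tau{\sqrt n}+\min\Big\{\frac{\tau\sqrt{\Gamma_j}}m,\sqrt{\frac{a_j\tau}m}\Big\}+\mathbf 1\Big\{\delta=0,\ \Gamma_j\ge\frac m{\Lambda^{O(1)}}\Big\}\frac{a_j}{\sqrt m}\Big).$$

The first term is at most $v/\sqrt n+a_l$. The last is present only if $\delta=0$, and is then $\tilde O(m^{-s-1/2})$. The middle term is concave in $\tau$ and vanishes at 0, so we may bound it separately for the two summands of $\tau$. Write $\Gamma=\Gamma_j$.

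*The summand $va_j$.* Up to constants, the term is $\min\{v\Gamma^{1/2-s}/m,\ \Gamma^{-s}\sqrt{v/m}\}$. For $\Gamma\ge m/v$, the second entry is at most $(v/m)^{s+1/2}$. For $1\le\Gamma\le m/v$, the first entry is monotone in $\Gamma$, so it is at most $v/m+(v/m)^{s+1/2}$.

*The summand $\sqrt{\Gamma/H_l}$.* Put $\Gamma_*=(m^2H_l)^{1/(2s+3)}$. Up to constants, the term is
$$\min\big\{\Gamma/(m\sqrt{H_l}),\ \Gamma^{1/4-s/2}(m\sqrt{H_l})^{-1/2}\big\}.$$
Both entries equal $\Gamma_*^{-s-1/2}$ at $\Gamma=\Gamma_*$. For $\Gamma\le\Gamma_*$, use the first entry, which is increasing. For $\Gamma_*\le\Gamma\le\Gamma_l$, use the second, which is monotone. At $\Gamma_l$ it is of order $(a_l\sqrt{\Gamma_l/H_l}/m)^{1/2}\le a_l$.

Sum over the levels and add $|f-f_l|\le2a_l$. We obtain a deterministic bound $e_l$, known to the agent, with
$$\max_{\mathcal D_l}|\hat f-f|\le e_l=\tilde O\Big(\frac v{\sqrt n}+M(H_l)^{-s}+K(H_l)^{-s-1/2}\Big).\tag{11}$$
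By induction on $l$, an optimal action is never eliminated, and every action in $\mathcal D_{l+1}$ has gap at most $4e_l$.

**3) The final selection.** Multiplying a user's report by $w_L(x)^\top$ gives a Gaussian variable with mean $f_L(x)\in[-2,2]$ and standard deviation at most $\tau=2v+\sqrt{\Gamma_L/H_L}$. Apply Lemma C.1 to the candidates $(x,y)\in\mathcal D_L\times(a_L\mathbb Z\cap[-2,2])$. Candidate $(x,y)$ asserts that $f_L(x)\ge y$ and that $f_L(x')\le y+a_L$ for all $x'\in\mathcal D_L$.

Some candidate is correct, and $\beta=\tilde O(n^{-1/2})\le1/4$. So the selected action has gap at most
$$5a_L+6\beta\tau=\tilde O\big(v/\sqrt n+M(H)^{-s}\big).$$

**4) Total regret.** By Lemma A.2, phase 1 has $O(1)$ exploration rounds and phase $l+1$ has $\tilde O(H_l)$. Over at most $T$ rounds, the terms $v/\sqrt n$ in the gaps contribute $\tilde O(vT/\sqrt n)$. The remaining regret is
$$\tilde O\Big(1+\sum_{l<L}\big[H_lM(H_l)^{-s}+H_lK(H_l)^{-s-1/2}\big]+TM(H)^{-s}\Big).$$
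For $l<L$ we have $H_l<H\le T$. By (4), the first summand in brackets is at most $1+TM(H)^{-s}$. The second is increasing in $H_l$, so it is at most $HK(H)^{-s-1/2}$. Minimizing over $H$ gives $\tilde O(\mathcal R)$. ∎

## Appendix E. Proofs of the Corollaries

Put $\mu=\frac s{2s+1}$ and $\chi=\frac{2s+1}{4s+6}$. Then
$$M(H)^{-s}\asymp H^{-s}+(nH)^{-\mu},\qquad K(H)^{-s-1/2}\asymp(\bar v/m)^{s+1/2}+(m^2H)^{-\chi},$$
and $\chi\ge\mu$ if and only if $s\le1/2$. For $0<A\le1$ and $x,y>0$, balancing the two terms gives
$$\min_{1\le H\le T}\big(AH^x+TH^{-y}\big)\asymp T^{1-y}+A^{\frac y{x+y}}T^{\frac x{x+y}}.\tag{12}$$

*Proof of Corollary 5.4.* The quantity $(nH)^{-\mu}$ is a weighted geometric mean of $n^{-1/2}$ and $H^{-s}$. Since $v=1$, we may replace $M(H)^{-s}$ by $H^{-s}$ in (2). Also, $T/\sqrt n\asymp T/\sqrt N+T/m$.

If $s\le1/2$, then $(m^2H)^{-\chi}\le(nH)^{-\mu}$, so this term can be dropped. Apply (12) with $A=m^{-s-1/2}$, $x=1$ and $y=s$. If $s>1/2$, then $Hm^{-s-1/2}\le T/m$ can be dropped instead. Apply (12) with $A=m^{-2\chi}$, $x=1-\chi$ and $y=s$. In each case the last term of (12) is $\Pi$.

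For item 1, take $H=T$. The retained term is at most $T/\sqrt m$ in both cases, because $\chi\ge1/4$ when $s\ge1/2$.

For item 2, if $s=1/2$ then $\Pi=(T/m)^{1/3}(\sqrt T)^{2/3}\lesssim\mathcal R_0$. If $s\ge\sqrt5/2$, then $2s(2s+1)\ge2s+5$, so $\Pi\le1+T/m$.

For item 3, take $m\asymp T^{\min\{s,1\}}$ and $N=m^2$, so that $\mathcal R_0\asymp1+T^{1-s}$. The exponent of $T$ in $\Pi/\mathcal R_0$ is
$$\frac{s^2(1/2-s)}{s+1}\ \ \big(s<\tfrac12\big),\qquad\frac{s(2s-1)}{4s^2+8s+5}\ \ \big(\tfrac12<s\le1\big),\qquad\frac{5-4s^2}{4s^2+8s+5}\ \ \big(1<s<\tfrac{\sqrt5}2\big).$$
It is positive in each range. ∎

*Proof of Corollary 5.5.* Here $m$ and $n$ are polylogarithmic in $T$. The first row follows from Remark 5.3. For the other rows, apply (12) with $A=1$ and $y=\mu$, taking $x=1-\chi$ if $\delta>0$ and $x=1$ if $\delta=0$. The second term of (12) dominates exactly when $x+y\ge1$. This always holds for $\delta=0$, and it holds for $\delta>0$ exactly when $s\ge1/2$. Evaluating $x/(x+y)$ gives the stated exponents. ∎
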